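# From Pseudo-Polynomial to Subcubic: How Long Better-Response Dynamics Can Run in the Constant Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felipe, Avrachenkov and Menasché view the Constant Potts Model (CPM) as a hedonic game. They show that, on an unweighted graph with $n$ nodes and at resolution $\gamma=b/c$, better-response dynamics stop after $O(cn^2)$ moves. We study how far this bound can be improved. *Upper bound:* for every real $\gamma\in[0,1]$ and any number of communities, every sequence of improving moves has length $O(n^{11/4}\log n)$. *Lower bound:* for a suitable resolution, initial partition and order of moves, all depending on $n$, some graphs admit $\Omega(n^{49/18})$ improving moves. The worst-case exponent therefore lies between $2.722$ and $2.75$. *Sharpness:* in the worst case over resolutions with denominator at most $c$, the bound $O(cn^2)$ is tight for all sufficiently large $c\le n^{13/18}$. It is not tight when $c$ grows faster than $n^{3/4}\log n$.

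**Keywords:** Community Detection, Constant Potts Model, Hedonic Games, Better-Response Dynamics, Lower Bounds

## 1. Introduction

Many community detection methods, including the first phase of the Leiden algorithm [3], relocate one node at a time until no relocation helps. A basic question is how many relocations can occur. We study this question for the Constant Potts Model [2].

Let $G$ be a simple unweighted graph with $n\ge2$ nodes, partitioned into communities, and let $\gamma\in[0,1]$ be the resolution. The *utility* of a node is its number of neighbors in its community, minus $\gamma$ times the number of other members. Write $d_i^{\mathcal A}$ for the number of neighbors of node $i$ in $\mathcal A$. When $i$ moves from $\mathcal B$ to another, possibly empty, community $\mathcal A$, its gain is

$$
(d_i^{\mathcal A}-d_i^{\mathcal B})-\gamma\,(|\mathcal A|-|\mathcal B|+1). \tag{1}
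$$

The move is *improving* if this gain is positive.

**The convergence question.** Felipe, Avrachenkov and Menasché [1, Theorem 1] bound the length of every improving sequence by $O(cn^2)$ when $\gamma=b/c$. They leave irrational resolutions open, and ask whether best-response dynamics admit a tighter bound. The dependence on $c$ matters, because their experiments set $\gamma$ to the edge density, whose denominator can be of order $n^2$.

**Arithmetic perspective.** Modulo 1, the gain (1) depends only on two community sizes. A small gain thus requires two sizes whose difference is compatible with $\gamma$. This observation already gives the elementary bound $O(n^3)$ in Lemma 1.

**Size perspective.** A sequence of cubic length would need such pairs of sizes almost all the time. However, the sizes sum to $n$ and change by one unit per move. Our two theorems quantify how strongly this constrains the dynamics.

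**Contributions.**

- **Subcubic convergence.** Every improving sequence has $O(n^{11/4}\log n)$ moves, uniformly in $\gamma$ and in the number of communities (Theorem 1). This covers irrational resolutions and every selection rule, including best response.
- **A nearby lower bound.** Some improving sequences have $\Omega(n^{49/18})$ moves (Theorem 2). The exponent $11/4$ therefore cannot be lowered by more than $1/36$.
- **Sharpness of the pseudo-polynomial bound.** The factor $c$ in [1] is necessary for denominators up to $n^{13/18}$, and is an overestimate beyond $n^{3/4}\log n$ (Corollary 1).

We count moves, not the time spent finding them. The lower bound uses a chosen initial partition, a chosen order of moves, and a resolution and number of communities that depend on $n$. We do not claim it for best response or for Leiden's queue order.

**Outline.** Section 2 reviews earlier work. Section 3 proves the upper bound and then the lower bound. Section 4 concludes.

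## 2. Background and Literature Review

### 2.1. From Potential Games to the Pseudo-Polynomial Bound

Hedonic games with symmetric additive utilities have an exact potential [4]. For the CPM it is

$$
\Phi=\sum_{\{i,j\}\text{ in the same community}}(A_{ij}-\gamma),
$$

where $A$ is the adjacency matrix. A move changes $\Phi$ by its gain [1]. Hence

$$
\text{the gains along an improving sequence sum to at most }\tbinom n2. \tag{2}
$$

For $\gamma=b/c$, each positive gain is at least $1/c$. This gives the bound of [1], which later work continues to use [5]. The same reasoning gives the standard $O(m^2)$ bound for modularity on graphs with $m$ edges [6].

### 2.2. From Community Sizes to Convergence Times

The closest earlier analysis in method is by Ducoffe, Mazauric and Chaintreau [7]. For pair weights in $\{1,-\infty\}$, they improve the quadratic potential bound to $\Theta(n^{3/2})$, using chains of integer partitions in the dominance order (see also [8]). In their game the list of community sizes evolves monotonically. In the CPM it can recur many times. Their lower bounds for group deviations keep many groups of every small size and repeat translated patterns of moves. The stair bins of Section 3.2 use the same device.

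Our upper bound uses two classical tools. One is the two-length case of the three-distance theorem [9]. The other is isotonic regression [10], whose convex-hull description also governs sticky particles [11]. Our auxiliary sorting process resembles the sorting of evolving data [12], although we use no result about that model.

## 3. Analytical Contributions

Sections 3.1 and 3.2 are independent, and their notation is local.

### 3.1. Subcubic Convergence

**Theorem 1.** *For every simple unweighted graph on $n$ nodes, every real $\gamma\in[0,1]$ and every initial partition, each improving sequence has $O(n^{11/4}\log n)$ moves. The implied constant is absolute.*

The proof has three parts. We first represent gains as distances on a circle. We then analyze a sorting process on a line. Finally, we cut the circle into about $\sqrt n$ arcs and show that moves within an arc behave like sorting swaps.

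A finite improving sequence stays improving under a small change of $\gamma$. We may therefore assume that $\gamma\in(0,1)$ is irrational.

#### 3.1.1. Tokens on a Circle

Represent a community of size $s$ by a stack of tokens at *levels* $0,\dots,s-1$. A move from $\mathcal B$ to $\mathcal A$ transfers the top token of $\mathcal B$ from its *source level* $\ell=|\mathcal B|-1$ to the *target level* $\ell'=|\mathcal A|$. Tokens need not follow the identities of the nodes.

The *phase* of level $\ell$ is $\gamma\ell\in\mathbb R/\mathbb Z$. By (1), a move with gain $g$ satisfies $\gamma\ell'\equiv\gamma\ell-g$. We regard its token as traveling backward around the circle by distance $g$. This trajectory, including its endpoints, is the *path* of the move.

**Lemma 1.** *Each point of the circle lies on the paths of at most $2n^2$ moves. In particular, there are at most $2n^3$ moves.*

*Proof.* A token that travels a total distance $d$ meets the point at most $d+1$ times, and each meeting belongs to at most two moves. By (2), the count is at most $2(\binom n2+n)\le2n^2$. Every path contains the phase of one of the $n$ possible source levels. ∎

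#### 3.1.2. Sorting on a Line

**Definition 1 (Line process).** Let $1\le H\le Q$ be integers with $Q\ge2$. There are $N$ particles on sites $1,\dots,W$, where $W\ge H$. A site may hold several particles. Each particle has a fixed real *label*, and some particles are permanently *marked*. Two kinds of event occur:

- a *step* moves one particle to an adjacent site;
- a *swap* exchanges two particles on adjacent sites, moving the strictly larger label to the right.

At all times we require:

- **(L1)** any $H$ consecutive sites hold between $Q$ and $3Q$ particles, at most $2\sqrt Q$ of them marked;
- **(L2)** every particle is within distance $n$ of its initial site.

**Proposition 1.** *In a line process with $B$ steps, the number of swaps involving a marked particle is*

$$
O\!\left(Q^{3/2}\left(\frac{B\log N}{H}+Nn\right)\right).
$$

We use one potential for swaps in sparse regions and another for marked swaps in crowded regions. Isotonic regression separates the two kinds of region.

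**Ranks and cuts.** List the positions as $p_1\le\dots\le p_N$. *Cut* $t$ lies between ranks $t$ and $t+1$. Before each event, we break ties so that a stepping particle keeps its rank, or so that the two swapping particles have ranks $t$ and $t+1$. A swap then occurs at cut $t$ and leaves $p$ unchanged.

Two particles that ever change order start within $2n$ sites of each other. Consequently,

$$
\text{each particle changes order with at most }O(Qn)\text{ others.} \tag{3}
$$

**Isotonic regression.** For real $\lambda$, put $w_s=p_s-\lambda s$. Take the greatest convex minorant of the points $(r,w_1+\dots+w_r)$, $0\le r\le N$, and let $\zeta^\lambda_r$ be its slope on $[r-1,r]$. We use the standard formulas [10]

$$
\zeta_r^\lambda=\max_{a\le r}\min_{b\ge r}\bar w[a,b],\qquad \sum_r\zeta^\lambda_r=\sum_r w_r, \tag{4}
$$

where a bar denotes the mean over an interval of ranks.

Call cut $t$ *$\lambda$-open* if $\zeta^\lambda_t<\zeta^\lambda_{t+1}$, and *$\lambda$-closed* otherwise. An open cut is a vertex of the minorant. So cut $t$ is open exactly when $\bar w[a,t]<\bar w[t+1,b]$ for all $a\le t<b$. Equivalently, $\tau_t>\lambda$, where

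$$
\tau_t=\min_{a\le t<b}f_{a,t,b}(p),\qquad f_{a,t,b}(p)=\frac{2\,(\bar p[t+1,b]-\bar p[a,t])}{b-a+1}. \tag{5}
$$

**Lemma 2.** *Let $0<\lambda\le H/(6Q)$. Then:*

1. *$0\le\zeta^\lambda_{t+1}-\zeta^\lambda_t\le p_{t+1}-p_t$;*
2. *a step changes the vector $\zeta^\lambda$ by $1$ in $\ell^1$ norm;*
3. *an interval of ranks with no $\lambda$-open cut has at most $6Q$ ranks;*
4. *$|p_r-\zeta_r^\lambda-\lambda r|\le6\lambda Q$ for all $r$.*

*Proof.* Let $[a,b]$ be a maximal interval with no open cut, and let $\zeta$ be its common slope. The minorant touches the data at $a-1$ and $b$, so

$$
w_b\le\zeta\le w_a. \tag{6}
$$

Applying (6) on both sides of an open cut gives (i). At a closed cut, (i) is immediate.

By (4), raising one $p_r$ by $1$ lowers no slope and raises their sum by $1$. This gives (ii).

Let $m=b-a+1$. From (6) we get $p_b-p_a\le\lambda m$. Then (L1) yields $m\le3Q(\lambda m/H+1)\le m/2+3Q$, which proves (iii).

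For $r\in[a,b]$, (6) and the monotonicity of $p$ give $w_r-\lambda(b-r)\le\zeta\le w_r+\lambda(r-a)$. This proves (iv). ∎

**Lemma 3.** *For $0<\lambda\le H/(6Q)$, the number $S(\lambda)$ of swaps at $\lambda$-open cuts is $O(B\log N/\lambda+NQn)$.*

*Proof.* Let $y_r$ be the label at rank $r$, and define

$$
\Psi=\sum_{r<s}\kappa_{rs}\operatorname{sgn}(y_s-y_r),\qquad \kappa_{rs}=\min\Big\{\lambda,\max_{r\le t<s}\tau_t\Big\}.
$$

All $\tau_t$ are nonnegative, and $\tau_t=0$ when $p_t=p_{t+1}$. Hence $\Psi$ does not depend on how ties are broken.

*Swaps.* A swap at cut $t$ exchanges labels $y^+>y^-$ and leaves $\kappa$ unchanged. The term $(t,t+1)$ rises by $2\kappa_{t,t+1}$. For $s>t+1$, the terms $(t,s)$ and $(t+1,s)$ together change by

$$
(\kappa_{ts}-\kappa_{t+1,s})\big(\operatorname{sgn}(y_s-y^-)-\operatorname{sgn}(y_s-y^+)\big)\ge0.
$$

The case $s<t$ is symmetric. Thus no swap lowers $\Psi$, and a swap at an open cut raises it by at least $2\lambda$.

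*Steps.* Fix the labels by rank. Through (5), $\Psi$ is a continuous piecewise linear function of $p\in\mathbb R^N$. Outside finitely many hyperplanes, the values $f_{a,t,b}(p)$ are distinct and differ from $\lambda$. Consider such a point $p$.

For a cut $t$, let $a-1$ and $b$ be the nearest cuts to its left and right with a larger $\tau$. Use $0$ or $N$ if there is none. At parameter value $\tau_t$, these are consecutive vertices of the minorant. The data point at $t$ also lies on the minorant, since every mean ending at $t$ is at most every mean starting at $t+1$. Therefore $\tau_t=f_{a,t,b}(p)$, and this equality persists near $p$.

The maximum in $\kappa_{rs}$ is attained at $t$ exactly when $a\le r\le t<s\le b$. Fix a rank $j\in[a,b]$. Of the two parts $[a,t]$ and $[t+1,b]$, let the one containing $j$ have size $m_1$ and the other size $m_2$. Cut $t$ contributes to $|\partial\Psi/\partial p_j|$ at most

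$$
m_1m_2\cdot\frac{2}{m_1(m_1+m_2)}\le2\ln\frac{m_1+m_2}{m_1}.
$$

It contributes nothing if $j\notin[a,b]$.

The intervals $[a,b]$ are those obtained by recursively splitting $[1,N]$ at the cut with the largest $\tau$. The logarithms therefore telescope, and $|\partial\Psi/\partial p_j|\le2\ln N$. By continuity, any step changes $\Psi$ by at most $2\ln N$.

*Net change.* By Lemma 2(iii), $\kappa_{rs}=\lambda$ whenever $s-r\ge6Q$. Together with (3), this shows that the initial and final values of $\Psi$ differ by $O(\lambda NQn)$. Hence $2\lambda S(\lambda)\le2B\ln N+O(\lambda NQn)$. ∎

*Proof of Proposition 1.* Set $\mu=H/(12Q)$ and $\lambda=\mu/\sqrt Q$. Lemma 3 gives the required bound for swaps at $\lambda$-open cuts. It remains to count marked swaps at $\lambda$-closed cuts.

To the particle $i$ of rank $r$, attach the numbers

$$
\Gamma_i=p_r-\zeta_r^\lambda,\qquad \rho_i=(\zeta_r^\mu-\zeta_r^{2\mu})/\mu.
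$$

By Lemma 2(i), both are independent of tie-breaking, and $\Gamma$ is nondecreasing in rank. By Lemma 2(iv),

$$
|\Gamma_i-\lambda r|\le6\lambda Q,\qquad|\rho_i-r|\le18Q. \tag{7}
$$

Thus $\rho_i$ approximates the rank of $i$.

A step changes $\rho$ by at most $2/\mu$ in $\ell^1$ norm. A swap exchanges two values of $\rho$. These values differ by at most $1/\mu$, and they are equal unless the cut is $\mu$-open. The total variation of all the $\rho_i$ is therefore at most

$$
(2/\mu)(B+S(\mu)). \tag{8}
$$

Let $\chi$ clip a real number to $[-27\lambda Q,27\lambda Q]$. With labels now indexed by particles, define

$$
\Xi=\sum_{i\text{ marked}}\ \sum_j\operatorname{sgn}(y_j-y_i)\,\chi(\Gamma_j-\lambda\rho_i).
$$

An event changes each rank by at most one. By (7), a term whose particles have adjacent ranks is unclipped throughout the event. A term whose ranks differ by at least $53Q$ is clipped and does not change. At each event we update $\Gamma$ first and $\rho$ second.

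- *Updating $\Gamma$ in a swap.* The larger label receives the larger of the two exchanged values, so no inner sum decreases. If the cut is $\lambda$-closed, those values differ by exactly $1$. If, in addition, a swapping particle is marked, its inner sum rises by $1$.
- *Updating $\Gamma$ in a step.* The vector $\Gamma$ changes by at most $2$ in $\ell^1$ norm. By (L1), any $107Q$ consecutive ranks span $O(H)$ sites and so contain $O(\sqrt Q)$ marked particles. Hence $\Xi$ changes by $O(\sqrt Q)$.
- *Updating $\rho$.* Changing $\rho_i$ by $\delta$ changes $\Xi$ by $O(Q\lambda|\delta|)$. By (8), these changes total $O(\sqrt Q\,(B+S(\mu)))$.

Finally, (3) and the clipping imply that only $O(NQn)$ terms of $\Xi$ differ between the start and the end. Each has magnitude $O(\lambda Q)=O(\sqrt Q)$. The number of marked swaps at $\lambda$-closed cuts is therefore

$$
O\big(\sqrt Q\,(B+S(\mu))+NnQ^{3/2}\big).
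$$

Lemma 3 and $H\le Q$ complete the proof. ∎

#### 3.1.3. From the Circle to the Line

*Proof of Theorem 1.* Let $Q=\lceil\sqrt n\,\rceil$. Let $\nu/q<\gamma<\nu'/q'$ be consecutive Farey fractions of order $Q$, so that $\nu'q-\nu q'=1$ and $q,q'\le Q<q+q'$. Put $u=q\gamma-\nu$ and $v=\nu'-q'\gamma$.

**Two towers.** Call the phases of the levels $0,\dots,q+q'-1$ *division points*. Adding $q$ modulo $q+q'$ permutes these levels in one cycle. It advances the phase of $j$ by $u$ if $j<q'$, and by $v$ otherwise. Since $q'u+qv=1$, the division points cut the circle into the arcs

$$
[0,u)+j\gamma\quad(0\le j<q'),\qquad[-v,0)+j\gamma\quad(0\le j<q).
$$

We call these two families *towers*, of heights $q'$ and $q$. A tower of height $H$ has the following property, where $\{\cdot\}$ is the fractional part.

> **(T)** There are a real $\alpha$ and integers $\ell_m\ge0$, $m\ge0$, with $\ell_{m+1}\ge\ell_m+H$, such that the levels with phase in arc $j$ are exactly the numbers $\ell_m+j$. The phase of $\ell_m+j$ lies a fraction $\{m\alpha\}$ of the way along that arc.

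To see this, write an integer pair uniquely as $(\ell,h)=X(q,\nu)+Y(q',\nu')$. Then $\gamma\ell-h=Xu-Yv$.

- This value lies in $[0,u)$ exactly when $X=\lceil Yv/u\rceil$. Take $m=Y$ and $\alpha=-v/u$.
- It lies in $[-v,0)$ exactly when $Y=\lfloor Xu/v\rfloor+1$. Take $m=X$ and $\alpha=u/v$.

In both cases $\ell_m=Xq+Yq'$ has increments at least $H$, with $\ell_0\ge0$ and $\ell_{-1}\le-H$. This proves (T).

**Moves that remain to be counted.** Call a move *interior* if its path contains no division point. Call it *heavy* if its source level is at least $n/\sqrt Q$. By Lemma 1, all but $O(n^2Q+n^3/\sqrt Q)=O(n^{11/4})$ moves are both interior and heavy. An interior move stays inside one arc. Fix a tower, of height $H\le Q$, and let $T^*$ count its heavy interior moves.

Keep the community sizes sorted as $s_1\ge\dots\ge s_n\ge0$. A move from level $\ell$ to level $\ell'$ decrements the last entry equal to $\ell+1$, and then increments the first entry equal to $\ell'$.

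In an interior move, $\ell\ne\ell'$ and both levels exceed $Q$. The two affected indices are thus distinct and at most $Q$. In a heavy move, the decremented index is at most $\sqrt Q$.

**The line process.** Let $\sigma(s)$ count the levels below $s$ whose phase lies in the tower. By (T), $\sigma(\ell_m+j)=mH+j$ for $0\le j\le H$.

Put $D=n^2$ and $W=DH+n$. For $1\le i\le Q$ and $1\le d\le D$, create a particle $(i,d)$ with

$$
\text{position }\sigma(s_i)+dH\qquad\text{and label }-\{-d\alpha\}.
$$

Mark it if $i\le\sqrt Q$. Also place $Q$ unmarked, stationary particles, with arbitrary labels, at every multiple of $H$ in $[1,W]$.

When $\sigma(s_i)$ changes, we move its $D$ copies one after another. At any moment they occupy at most two residue classes modulo $H$, and any $H$ consecutive sites contain at most two of them. Thus (L1) holds. Since $0\le\sigma(s_i)\le n$, so does (L2).

Consider a non-interior move with its source or target in the tower. Its path meets an endpoint of one of the tower's arcs, so Lemma 1 allows at most $4Hn^2$ such moves. We simulate each with at most $2D$ steps, performing the decrement first.

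Now consider an interior move from level $\ell_m+j$ of entry $i$ to level $\ell_{m'}+j$ of entry $i'$. Its token travels backward, so $\{m'\alpha\}<\{m\alpha\}$. For each integer $e$, pair the particles $(i,e-m)$ and $(i',e-m')$ if both exist. There are at least $D-n$ pairs, all with $1\le e\le D+n$.

The first particle of a pair must move from $eH+j+1$ to $eH+j$, and the second must do the reverse. Their labels are $-\{(m-e)\alpha\}$ and $-\{(m'-e)\alpha\}$. The exchange is therefore a legal swap unless

$$
\{m'\alpha\}<\{e\alpha\}\le\{m\alpha\}.
$$

In that exceptional case we use two steps. The path of the move then contains the point a fraction $\{e\alpha\}$ along arc $j$. By Lemma 1, this happens at most $2n^2$ times for each pair $(e,j)$.

The at most $2n$ unpaired copies also move by steps. Over all moves, they contribute at most $2n\cdot2n^3=4Dn^2$ steps.

**Counting.** Altogether $B=O(HDn^2)$ and $N=O(QD)$. Each heavy interior move gives at least $D-n$ pairs, and each pair is either a marked swap or two steps. Proposition 1 yields

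$$
(D-n)\,T^*=O\big(HDn^2+Q^{3/2}(Dn^2\log n+QDn)\big).
$$

Hence $T^*=O(n^{11/4}\log n)$ for each of the two towers. ∎

### 3.2. Slow Convergence

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $z\ge4$ and $n\ge Cz^{18}$, there are a simple unweighted graph on $n$ nodes, a rational $\gamma\in(0,1)$ with reduced denominator $\Theta(z^{13})$, and an improving sequence of $\Omega(z^{13}n^2)$ moves. The sequence uses $O(z^{13})$ communities and never creates or empties one. In particular, $\Omega(n^{49/18})$ moves are possible.*

We build a periodic machine that spreads each unit of potential over about $z^{13}$ moves. We attach it to a supply of $\Theta(n^2)$ units of potential, which we describe first.

#### 3.2.1. Powering a Machine

A *machine* is a partitioned graph with a class of *probes*. Probes are pairwise non-adjacent and all have the same neighbors. Besides making improving moves, a machine may *insert* a new probe into a community or *delete* a probe from one, provided the probe's utility there lies in $(-5,5)$. A *cycle* is a sequence of operations that restores the initial state, up to an isomorphism preserving the class of probes.

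**Lemma 4.** *Let $0<\gamma\le1/2$. Suppose a machine with $n_0$ nodes has a cycle with $T_0$ moves, $P\ge1$ insertions and $P$ deletions. For every integer $N\ge8P/\gamma$, some graph with $n_0+O(N)$ nodes and $2P+4$ additional communities has an improving sequence of length at least $T_0\lfloor N^2/P\rfloor$.*

The proof uses a familiar pattern from quadratic ascents in local search (see, e.g., [13]): each of $N$ clock ticks enables $N$ further moves.

*Proof.* Add $P$ *sources*, each with $\lceil5/\gamma\rceil$ isolated nodes and one probe. Add $P$ *sinks*, each with ten nodes adjacent to all probes. A lone probe has utility in $(-6,-5]$ in a source and in $[5,10]$ in a sink. Insertions and deletions thus become improving moves that use each source and each sink once per cycle.

A *recharge* puts a probe into a used source and removes the probe from a used sink. It suffices to provide $N^2$ recharges.

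Add two *reservoirs*. Each has $a$ fixed nodes adjacent to all probes, where $a\le N$ is the least nonnegative integer with $a-\gamma(a+N)\ge-8$. This value is less than $-7$. One reservoir also holds $N$ probes. The other holds $N$ isolated *fillers*.

Add $40N$ *clock nodes*, adjacent to all probes. They start in one community with $2N+40$ isolated nodes. A last community consists of $43N$ nodes adjacent to all clock nodes.

Let $R$ be the reservoir holding the fillers and $R'$ the other one. A phase proceeds as follows.

1. Forty unused clock nodes enter $R$. Each leaves a larger community in which it has no neighbors, so it gains.
2. We perform $N$ recharges, as the machine needs them. In each, a probe leaves $R'$, where its utility is below $-6$, for a source. A probe leaves a sink for $R$, where its utility is at least $-8+40(1-\gamma)\ge12$. A filler then gains by moving from $R$ to the smaller community $R'$, which restores both sizes.
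3. The forty clock nodes move to the last community. Their utility rises from at most $N$ to at least $43N/2-20N>N$.

The reservoirs have now exchanged roles. There are enough clock nodes for $N$ phases. ∎

#### 3.2.2. Building the Machine

Most moves will take place in a *pack* of communities that offer a probe almost the same utility. The other communities feed probes to the pack and adjust its utilities cheaply, so that each probe can cross it many times.

Set

$$
U=z^2,\qquad k=z^5,\qquad b=(4z^3+2)z-1,\qquad c=bk-z.
$$

Every community of the machine will have at most $s=C_0z^{13}$ nodes, for an absolute constant $C_0$. Since $\gcd(b,c)=\gcd(b,z)=1$, there are integers $b',c'$ with $b'c-bc'=1$ and $s<c'\le s+c$. The resolution is

$$
\gamma=\frac{b'}{c'}=\frac bc+\frac1{cc'}.
$$

Its reduced denominator is $\Theta(z^{13})$, and $1/k\le\gamma\le1/2$.

Define the *cost* of a node in a community as $b$ times the number of other members, minus $c$ times its number of neighbors there. Its utility is $-\text{cost}/c$, minus $1/(cc')$ for each other member. Because $c'>s$,

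$$
\text{a move is improving if it lowers the cost, or keeps the cost and reduces the number of other members.} \tag{9}
$$

**Nodes.** The *mobile* nodes are probes and *ballast*. The ballast forms $k$ disjoint cliques. Nodes of the first clique are called *special* and are adjacent to all probes. There are no other edges between mobile nodes. A *layer* consists of one node from each clique.

All remaining nodes are *static* and never move. Each is either isolated or an *anchor*, adjacent to exactly the mobile nodes. Static sets contribute to the cost of any mobile node as follows.

- One isolated node contributes $b$.
- A block of one anchor and $k-1$ isolated nodes contributes $z$.
- A union of $4z^3+2$ blocks, with one isolated node removed, contributes $1$.
- A *neutral set* of $b$ anchors and $c-b$ isolated nodes contributes $0$.

For $j\ge1$ and $0\le x<b$, we can thus realize the contribution $jb+x$ with $j+O(z^9)$ nodes. Only $j+O(z^8)$ nodes are needed if $z$ divides $x$, and only $j$ if $x=0$.

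**Bins.** A community with such a static set is a *bin* with *base* $j$ and *empty offset* $x$. If it holds $p$ probes and $m$ layers, its *height* is $j+p$ and its *offset* is $x+mz$.

Each layer adds $k$ members and one neighbor for any other mobile node, so it contributes $z$ to that node's cost. A probe entering a bin of height $h$ and offset $y$ therefore has cost

$$
hb+y. \tag{10}
$$

A probe about to leave that bin at height $h+1$ has the same cost. In both cases we say that the probe is in *row* $h$. Within a row, moving to a smaller offset is improving.

The table lists the bins. The *stage* $r$ varies in $[k,2k]$, and $M=O(z^8)$ is fixed below.

| Kind | Indices | Bins per index | Empty offset | Height at rest | Total nodes |
|---|---|---|---|---|---|
| Pack $(x,e)$ | $0\le x<z$, $1\le e\le z^4$ | $1$ | $x$ | $r$ | $O(z^5\cdot z^{13})$ |
| Store $y$ | $1\le y<b$ | $z^4$ | $y$ | $r$ | $O(z^8\cdot z^9)$ |
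| Carrier $(i,g)$ | $0\le i\le z^3$, $0\le g<U$ | $k$ | $(4i+1)z$ | $r-g$ | $O(z^{10}\cdot z^8)$ |
| Upper buffer $(i,j)$ | $1\le i\le z^3$, $-U\le j<2U$ | $k$ | $4iz$ | $r+j$ | $O(z^{10}\cdot z^8)$ |
| Lower buffer $(i,j)$ | $1\le i\le z^3$, $-U\le j<2U$ | $k$ | $(4i-2)z$ | $r+j$ | $O(z^{10}\cdot z^8)$ |
| Track $(j,y)$ | $1\le j\le3k$, $1\le y<b$ | $1$ | $y$ | $j$ | $O(z^9\cdot z^9)$ |
| Stair $h$ | $1\le h\le3k$ | $M$ | $0$ | $h$ initially | $O(z^{13}\cdot z^5)$ |

Track $(j,y)$ has base $j$. All other bins have base $1$. Pack bin $(x,e)$ also contains $e$ neutral sets and, at rest, $4z^3-1$ layers. No other bin holds ballast at rest.

The machine has $O(z^{18})$ nodes in $O(z^{13})$ bins, each of size $O(z^{13})$.

**Lemma 5.** *Let $\mathcal B$ and $\mathcal A$ be pack or store bins of height $r$, and suppose that the tracks hold no ballast. Suppose $\mathcal B$ holds a layer whose removal would leave it with offset $y\in[0,b)$, and $\mathcal A$ has offset $y'\in[0,b-2]$. The layer can be transferred to $\mathcal A$, with no other net change:*

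1. *by improving moves alone, if $y'\le y-2$;*
2. *by improving moves, two insertions and two deletions, in every case.*

*Proof.* (i) Remove the $k-1$ non-special nodes of the layer one at a time. The node that leaves $t$ nodes of the layer behind has cost $(r+t)b+y$. It enters track $(r+t,y'+1)$, at the lower cost $(r+t)b+y'+1$.

Both bins hold $r-1$ probes. The special node therefore lowers its cost from $rb+y-c(r-1)$ to $rb+y'-c(r-1)$ by moving directly to $\mathcal A$. The other nodes then enter $\mathcal A$ in reverse order, at costs $(r+t)b+y'$.

(ii) First insert a probe into $\mathcal B$. The non-special nodes now leave from cost $(r+t+1)b+y$. Their moves to the same tracks are improving because $y'+1<b$.

Next delete two probes from $\mathcal B$. The special node now has cost $rb+y-c(r-1)+(c-b)$. Its move to $\mathcal A$ is improving because $c-b>y'$. Insert one probe into $\mathcal B$ and finish as in (i).

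The inserted and deleted probes have costs in $[-c,4c]$, and hence utilities in $(-5,5)$. ∎

#### 3.2.3. Running the Machine

*Proof of Theorem 2.* We temporarily allow two further operations on bins with offset in $[1,b-1]$. A *raise* adds a probe and a *drop* removes one. We will implement both by improving moves to and from the stair bins.

**A round.** Starting from rest at stage $r$, do the following.

1. Raise every carrier with $i=z^3$ exactly $2U$ times.

2. Process $i=z^3,z^3-1,\dots,1$ in turn. At this point every pack bin holds $4i-1$ layers, so its offset lies in $[(4i-1)z,4iz)$. This is strictly between the offsets of the upper and lower buffers with index $i$. Using those buffers, do the following for each $g=0,\dots,U-1$.

   (a) The carriers $(i,g)$ return to rest. Each released probe enters its own upper buffer in the same row. The rows involved are $r-g,\dots,r-g+2U-1$, which include $r,\dots,r+U-1$.

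   (b) Order the $k$ pack bins by lexicographically decreasing $(x,e)$. For $h=r,\dots,r+U-1$, send the $k$ buffered probes of row $h$ into the pack, one at a time. The $t$-th probe visits the first $k+1-t$ bins and stays in the last of them.

   (c) The pack returns to height $r$, sending each released probe to its own lower buffer in the same row. The probes still waiting in upper buffers move directly to lower buffers in their rows.

   (d) The carriers $(i-1,g)$ collect all these probes in increasing order of rows, and so rise by $2U$.

   If $i>1$, every pack bin then sheds four layers. Each layer goes to its own store, by Lemma 5(i) with $y'=y-2$.

3. Drop every carrier with $i=0$ exactly $2U$ times.

4. Return the layers to the pack, as described below.

In (a)–(d), every move stays in its row. It either lowers the offset, or keeps the offset and enters a pack bin with one neutral set fewer. All these moves are improving by (9) and (10). Part (b) alone contributes

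$$
z^3\cdot U\cdot U\cdot\frac{k(k+1)}2\ge\frac{z^{17}}2
$$

moves per round.

For step 4, let $Y$ be the integer interval $[3z,(4z^3-1)z)$. During step 2, exactly $z^4$ layers were shed with each value $y\in Y$. So the stores indexed by $Y-2$ now hold one layer each.

Use Lemma 5(ii) to transfer the layers at the four lowest of these indices to the four indices in $(Y+2)\setminus(Y-2)$. The occupied stores are now those indexed by $Y+2$. A pack bin of current offset $y\in Y$ can take a layer from a store of index $y+2$, by Lemma 5(i). Repeating this refills the pack and empties the stores.

The round thus ends at rest. It uses $8z^4$ insertions and as many deletions.

**A cycle.** For $r=k,\dots,2k-1$, an *ascending stage* performs $z$ rounds and then raises every pack, store, carrier and buffer bin once. Then come $k$ *descending stages*, each of which drops all those bins once. They end at their initial heights.

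The $kz=z^6$ rounds make at least $z^{23}/2$ moves and use $8z^{10}$ insertions.

In one stage, each row sees $O(z^8)$ raises and drops. Indeed, the rounds contribute at most $2z\cdot Uk$, and the table shows that $O(z^8)$ of the shifted bins share any one height. Only $O(U)$ rows are involved, all within distance $2U$ of $r$.

**Implementing raises and drops.** A raise in row $h$ takes its probe from a stair bin of height $h+2$, where the cost is $(h+1)b$. A drop in row $h$ gives its probe to a stair bin of height $h$, where the cost is $hb$. Both moves are improving by (10). We must check that such stair bins are always available.

Let $I_h$ and $J_h$ count the raises and drops made so far in row $h$. The number of stair bins of height $h\in[1,3k]$ is

$$
M+(I_{h-1}-I_{h-2})+(J_{h-1}-J_h). \tag{11}
$$

Ascending stage $r$ makes $\iota(h-r)$ raises in row $h$, for a function $\iota=O(z^8)$ that does not depend on $r$. The contribution of the completed stages to $I_h-I_{h-1}$ therefore telescopes to a difference of two values of $\iota$. The current stage adds $O(z^8)$.

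The same argument applies to $J$, separately for ascending and descending stages. Thus (11) equals $M\pm O(z^8)$ at all times, and a suitable $M=O(z^8)$ keeps it positive.

**Closing the cycle.** Probes keep their rows between a raise and a drop, and all bins other than the stairs are restored. So at the end $I_h=J_h$. The number of stair bins of height greater than $h$ has changed by

$$
J_h-I_{h-1}=I_h-I_{h-1}=\iota(h-k)-\iota(h-2k).
$$

These changes sum to zero, and their absolute values sum to $O(Uz^8)=O(z^{10})$. The latter sum is the $\ell^1$ distance between the initial and final sorted lists of stair heights.

All stair bins have isomorphic static sets. Hence $O(z^{10})$ insertions and equally many deletions restore them up to isomorphism. These operations have costs in $[0,4c]$ and are allowed. Ballast nodes within a clique are interchangeable, so we have a cycle with

$$
T_0\ge z^{23}/2,\qquad P=O(z^{10}).
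$$

We have $P/\gamma=O(z^{15})$ and $n_0=O(z^{18})$. If $C$ is large enough, Lemma 4 applies with $N=\Theta(n)$ and produces a graph with at most $n$ nodes. Add any missing nodes as one extra community of isolated nodes. The resulting sequence has $\Omega(z^{13}n^2)$ moves, and no community is ever created or emptied.

Taking $z=\lfloor(n/C)^{1/18}\rfloor$ gives $\Omega(n^{49/18})$. ∎

### 3.3. Summary

Let $T(n,c)$ be the greatest length of an improving sequence, over all simple unweighted $n$-node graphs, all initial partitions, and all resolutions in $[0,1]$ with denominator at most $c$.

**Corollary 1.** *There is an absolute constant $c_0$ such that, for all $c\ge c_0$ and all sufficiently large $n$,*

$$
\Omega\big(n^2\min\{c,\;n^{13/18}\}\big)\;\le\;T(n,c)\;\le\;O\big(n^2\min\{c,\;n^{3/4}\log n\}\big).
$$

*Proof.* The upper bound combines [1, Theorem 1] with Theorem 1. For the lower bound, apply Theorem 2 with $z=\lfloor\delta\min\{c^{1/13},n^{1/18}\}\rfloor$, where $\delta>0$ is a small absolute constant. ∎

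The sequences of Theorem 2 keep the number of communities fixed, as assumed in [1]. Their gains are strictly positive, so they remain improving at all sufficiently close irrational resolutions.

## 4. Conclusion

On unweighted graphs, better-response dynamics for the CPM stop after a subcubic number of moves at every resolution. The linear dependence on the denominator found in [1] describes the true worst case over a wide range. It then saturates, at a denominator between the orders $n^{13/18}$ and $n^{3/4}\log n$.

We have not determined the exact exponent in $[49/18,\,11/4]$. Our construction also relies on nodes taking small gains when larger ones are available. Whether best-response dynamics, or Leiden's queue started from singletons, have a smaller worst-case exponent is not settled here.
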